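# Averaging over samples displaces the overlap transition of the near-critical Sherrington–Kirkpatrick model in a field (and can make the rate function non-convex)

Claude

*Autonomous unpublished manuscript*

## Abstract

Dilucca, Leuzzi, Parisi, Ricci-Tersenghi and Ruiz-Lorenzo predicted that two real replicas of a paramagnetic spin glass in a field undergo a transition when their overlap is forced below a value $p_d^*$. They computed $p_d^*$ for a typical sample, and searched for it in data pooled over samples and then conditioned on the overlap. We show that the thresholds of these two procedures cannot be identified.

We compute rigorously the rate function of the sample-averaged overlap distribution of the Sherrington–Kirkpatrick model at $\beta^2=1+2\tau$ and $h=\eta\tau$, for fixed $\eta>0$, small $\tau>0$ and overlaps of order $\tau$. In this range it has exactly one singularity, a jump of the second derivative at a point $q_c$ strictly below the predicted $p_d^*$. For $\eta\le3$ it is not convex. If $\tau\to0$ and then $\eta\to0$, an overlap $u\in(-\tau,\tau)$ has rate $h^6/[4(\tau+u)^3]$, whereas the prediction for a typical sample is of order $h^4$.

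## I. Introduction

Simulations of spin glasses in a field are hampered by a long tail of the overlap distribution at small and negative overlaps. Parisi and Ricci-Tersenghi [3] found numerically that rare samples dominate this tail. Dilucca et al. [1] proposed to use it to locate the de Almeida–Thouless (dAT) line [2]. In the truncated Sherrington–Kirkpatrick (SK) model with two constrained replicas [4], they found a transition at an overlap $p_d^*$ below the typical value $q_{\rm EA}$. They then extracted a threshold $q_c$ from Monte Carlo data for a long-range chain, and took it as an estimate of $p_d^*$.

The two steps involve different averages. If $P_G(u)$ is the overlap distribution of the sample $G$, the replica computation concerns $\mathbb E\log P_G(u)$. Conditioning pooled data weights each sample by $P_G(u)$, so it is governed by $\log\mathbb EP_G(u)$. Billoire, Franz and Marinari [5] raised this distinction for the zero-field tail above $q_{\rm EA}$, and found the two averages numerically consistent there.

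Rigorous work has reached the neighbouring questions. Replica symmetry holds up to the dAT line [6], with quantitative bounds [7]. Positive moments of the partition function are known [8], as are negative moments in zero field [8, 9] and upper deviations of the ground state energy [10]. These results do not give the averaged tail in a field, which requires a negative moment of a planted model.

Here we determine this tail for the full Ising SK model, near its critical point and with $h$ proportional to $T_c-T$. This regime contains the worked example of [1], which has $h=T_c-T$. A transition survives the sample average, but it is displaced at leading order. The solution has two groups of replicas, as in the ansatz of Bray and Moore [11], which Rizzo applied to rare samples [12]. We prove that it is exact.

Section II states the result and solves the variational problem at leading order. Section III shows that two groups suffice. Section IV proves the estimate on negative moments used in Section III.

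## II. Phase transition in the averaged overlap distribution

### A. The model and the result

Let $G$ be a symmetric $N\times N$ matrix with independent centred Gaussian entries of variance $1+\delta_{ij}$. Put $H(\sigma)=\beta\,\sigma\cdot G\sigma/(2\sqrt N)$, and give $\sigma\in\{\pm1\}^N$ the Gibbs weight $e^{H(\sigma)+h\sum_i\sigma_i}$. With $R(\sigma,\sigma')=\sigma\cdot\sigma'/N$, define
$$P_N(u)=\mathbb E\big\langle\mathbf 1\{R(\sigma^1,\sigma^2)=u\}\big\rangle,\qquad I(u)=-\lim_{N\to\infty}\frac1N\log P_N(u_N),$$
where $u_N\to u$ is any sequence of attainable overlaps. Throughout,
$$\beta^2=1+2\tau,\qquad h=\eta\tau,\qquad u=\tau x,$$
with $\eta>0$ fixed and $\tau>0$ small. The dAT field is of order $\tau^{3/2}$, so we are in the paramagnetic phase. Here $q_{\rm EA}=\kappa\tau+O(\tau^2)$, where $\kappa>1$ solves $2\kappa(\kappa-1)=\eta^2$. The equations of [1] give $p_d^*=\tau+O(\tau^2)$.

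Let $t_c$ be the unique positive solution of
$$4(1+t)(1+2t)=2\eta^2+\frac{\eta^4}{4t^2},\tag{1}$$
and let $x_c=1-t_c$. We define $J(x)$ by two branches, each parametrized by $t\ge t_c$. For $x\ge x_c$, put $q=1+t$, $s=\sqrt{q(q+t)-\eta^2/2}$ and
$$x=1+3t-\frac{\eta^2}{s},\qquad J=4q^3-3q^2-x^2+\eta^2(2s-3q-x).\tag{2}$$
For $x\le x_c$, put
$$x=-1-4t+\sqrt{t^2+2\eta^2+\frac{\eta^4}{4t^2}},\qquad J=2t^3+\frac{[\eta^2-2t(1+x+2t)]^2}{2t}.\tag{3}$$

**Theorem 1.** *Fix $\eta>0$ and a compact interval $\mathcal X$ containing $x_c$ and $1$ in its interior. For all sufficiently small $\tau>0$, the limit $I$ exists on $\tau\mathcal X$, and there is a point $q_c=\tau x_c+O(\tau^2)$ with the following properties.*

*(i) On $\tau\mathcal X$, the function $I$ is $C^1$, and it is $C^\infty$ on each side of $q_c$. Moreover $I''(q_c-)>I''(q_c+)$.*

*(ii) $I(\tau x)=\tau^3J(x)+O(\tau^4)$ uniformly on $\mathcal X$, and $I''(q_c\pm)=\tau J''(x_c\pm)+O(\tau^2)$.*

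**Corollary 2.** *In the setting of Theorem 1:*

*(a) $q_c<p_d^*$, and $I$ is smooth near $p_d^*$. If $\tau\to0$ and then $\eta\to0$, then $(q_{\rm EA}-q_c)/(q_{\rm EA}-p_d^*)\to3/2$.*

*(b) If $\eta\le3$, then $I$ is strictly concave on an interval immediately to the right of $q_c$.*

*(c) For fixed $|x|<1$, $J(x)\sim\eta^6/[4(1+x)^3]$ as $\eta\to0$.*

For $\eta=1$, the values of $q_c$, $p_d^*$ and $q_{\rm EA}$ are about $0.778\tau$, $\tau$ and $1.366\tau$.

For comparison with (c), consider the replica symmetric solution $p\ne q$ of [1] without the quartic term. It has $q-p=\tau-u$ and $(q+p)^2=(\tau+u)(q+p)+h^2$. At small $h$ the derivative of its free energy is $2pq-2\tau u-h^2\simeq-h^4/[2(\tau+u)^2]$. The predicted cost in a typical sample is therefore $h^4(\tau-u)/[4\tau(\tau+u)]$, larger than the averaged one by a factor of order $\eta^{-2}$.

### B. The two real replicas as a planted field

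Fix $\sigma^1,\sigma^2$ and put $\omega_i=(\sigma_i^1,\sigma_i^2)$. The empirical law of the $\omega_i$ is $\pi(\omega)=(1+M\cdot\omega+u\omega_1\omega_2)/4$, where $M\in\mathbb R^2$ contains the two magnetizations. Absorbing $e^{H(\sigma^1)+H(\sigma^2)}$ into a shift of $G$ gives
$$P_N(u)=\sum_\pi e^{-N\mathcal E(\pi)+O(\log N)}\,\mathbb E\tilde Z^{-2},\tag{4}$$
where
$$\mathcal E(\pi)=\sum_\omega\pi(\omega)\log\pi(\omega)-h(M_1+M_2)-\frac{\beta^2}2(1+u^2),$$
$$\tilde Z=\sum_\sigma\exp\Big(H(\sigma)+h\sum_i\sigma_i+\frac{N\beta^2}2\sum_{a=1,2}R(\sigma,\sigma^a)^2\Big).$$

For $r\in\mathbb R^2$, define
$$b_r(\omega)=h+\beta^2r\cdot\omega,\qquad F_r=\log\sum_\sigma e^{H(\sigma)+\sum_ib_r(\omega_i)\sigma_i},\qquad X_r=F_r-\frac{N\beta^2}2|r|^2.$$
Let $\nu$ denote a finite list of points $r^j$ with weights $a_j\ge0$ of sum $2$. We call its entries *groups*. Set
$$L_N(\nu)=-\frac1N\log\mathbb E\exp\Big(-\sum_ja_jX_{r^j}\Big).$$
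By Hölder's inequality, $L_N$ is concave in the weights.

**Lemma 3.** *For every $\nu$, we have $-N^{-1}\log\mathbb E\tilde Z^{-2}\ge L_N(\nu)$. If $\mathcal N$ is a finite $\delta$-net of $[-1,1]^2$, then*
$$-\frac1N\log\mathbb E\tilde Z^{-2}\le\max_{\nu\text{ on }\mathcal N}L_N(\nu)+\beta^2\delta^2+o(1).$$

*Proof.* Completing the square gives $X_r\le\log\tilde Z$ for every $r$, which is the first claim. It also gives $\log\tilde Z\le\max_{\mathcal N}X_r+N\beta^2\delta^2/2+\log|\mathcal N|$.

Let the weights $a_r$ maximize $L_N$ on $\mathcal N$, and tilt the disorder law $\mathbb P$ by $e^{-\sum a_rX_r}$ to obtain $\mathbb P'$. Optimality says that $\sum a_r\mathbb E'X_r=2\max_r\mathbb E'X_r$.

Each $X_r$ is convex and $O(\sqrt N)$-Lipschitz in $G$. The Brascamp–Lieb inequality [19] therefore gives $\operatorname{Var}'X_r=O(N)$, and so $\mathbb E'\max X_r\le\max\mathbb E'X_r+O(\sqrt N)$. By the Gibbs variational principle,
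$$-\log\mathbb Ee^{-2\max X_r}\le{\rm KL}(\mathbb P'|\mathbb P)+2\mathbb E'\max X_r\le NL_N(\nu)+O(\sqrt N).\qquad\square$$

### C. The replica symmetric functional

Let $z$ be a centred Gaussian vector indexed by the groups, with covariance $Q\succeq0$. Put
$$y_j=b_{r^j}(\omega)+\beta z_j,\qquad m_j=\tanh y_j,\qquad Y=\sum_ja_j\log2\cosh y_j,$$
$$\mathcal P(\nu,Q)=\frac{\beta^2}4\sum_ja_j\big[(1-Q_{jj})^2-2|r^j|^2\big]+\frac{\beta^2}4\sum_{j,l}a_ja_lQ_{jl}^2-\sum_\omega\pi(\omega)\log\mathbb E_ze^{-Y}.$$
Under $\mathbb E^*$, the pair $\omega$ has law $\pi$, and given $\omega$ the law of $z$ is tilted by $e^{-Y}$. Write $\Gamma_{jl}=\mathbb E^*m_jm_l$. Gaussian integration by parts gives
$$d\mathcal P=\frac{\beta^2}2\sum_{j,l}(a_ja_l+a_j\delta_{jl})(Q-\Gamma)_{jl}\,dQ_{jl}.\tag{5}$$
The direction $dQ=\Gamma-Q$ stays in the cone $Q\succeq0$. Hence, if the weights are positive, a local minimizer on the cone satisfies $Q=\Gamma$. It is thus a critical point, even when it lies on the boundary.

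**Lemma 4.** *For every $\nu$ and $Q\succeq0$, we have $L_N(\nu)\le\mathcal P(\nu,Q)$.*

*Proof.* We use Guerra's interpolation [13]. In group $j$, replace $H$ by $\sqrt\theta H+\sqrt{1-\theta}\,\beta\sum_iz_{ij}\sigma_i$, where the $z_i$ are independent copies of $z$. The derivative of $L_N$ in $\theta$ is
$$\frac{\beta^2}4\Big[\sum_ja_j(1-Q_{jj})^2+\sum_{j,l}a_ja_lQ_{jl}^2-\sum_{j,l}(a_ja_l+a_j\delta_{jl})\,\mathbb E'\langle(R-Q_{jl})^2\rangle_{jl}\Big].$$
Here $\mathbb E'$ is the tilted disorder average, and $\langle\cdot\rangle_{jl}$ samples independently from groups $j$ and $l$. Drop the last term and integrate. At $\theta=0$ the sites decouple. $\square$

The converse is proved in Section IV.

**Proposition 5.** *Let $\beta^2\le5/4$, and let $\nu$ consist of two groups of weight one. Suppose that the empirical laws converge to a law $\pi$ of full support. If $Q=\Gamma$ and $\beta^2\mathbb E^*(1-m_j^2)^2<1$ for $j=1,2$, then $L_N(\nu)\to\mathcal P(\nu,Q)$.*

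### D. The truncated functional and its two solutions

Write $M=\tau\mu$, $Q=\tau\hat Q$, $q_j=\hat Q_{jj}$ and $r=\tau(s+d,s-d)$. Define
$$\ell(s,d)=(2+x)s^2+(2-x)d^2+2\eta^2s,\qquad B_{jl}=\eta^2+2s_js_l+2d_jd_l.$$
Expand $-\log\mathbb E_ze^{-Y}$ up to the third cumulant, using $\log\cosh y=y^2/2-y^4/12+y^6/45+\cdots$. At $\mu=(\eta,\eta)$, with $A=\operatorname{diag}(a_j)$, this gives
$$\begin{aligned}\mathcal P={}&\sum_ja_j\Big(\log2+\frac{\beta^2}4+\frac{h^2}2\Big)+\tau^3\sum_ja_j\Big[\ell(s_j,d_j)+\frac{q_j^3}3-\frac{q_j^2}2-\frac{B_{jj}q_j}2\Big]\\&+\frac{\tau^3}2\sum_{j,l}a_ja_l\big[(q_j-1)\hat Q_{jl}^2-B_{jl}\hat Q_{jl}\big]+\frac{\tau^3}6\operatorname{Tr}(A\hat Q)^3+O(\tau^4).\end{aligned}\tag{6}$$
For other bounded $\mu$, the only change at order $\tau^3$ is that $2\eta^2s$ in $\ell$ becomes $\eta\mu\cdot r/\tau$. Also
$$\mathcal E=-2\log2-\frac{\beta^2}2-h^2+\frac{\tau^2}2|\mu-(\eta,\eta)|^2-\tau^3(x^2+x\mu_1\mu_2)+O(\tau^4).\tag{7}$$

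Now take two groups of weight one at $(s,d)$ and $(s,-d)$, and put $D=d^2$. The eigenvalues of $B$ are $B_+=2\eta^2+4s^2$ and $B_-=4D$. With $K=\hat Q+\operatorname{diag}(q_j)$ and $g(k)=k^3/6-k^2/2$, the $\hat Q$-dependent part of (6) is $\tau^3$ times
$$\operatorname{Tr}g(K)-2g(q_1)-2g(q_2)-\tfrac12\operatorname{Tr}BK.$$

Suppose that $q_1=q_2=q=1+t$ with $t>0$. Let $\alpha_\pm\ge0$ be the eigenvalues of $\hat Q$ along $(1,\pm1)$, so that $\alpha_++\alpha_-=2q$. Those of $K$ are $k_\pm=\alpha_\pm+q$. The second variation in all three entries of $K$ is
$$\operatorname{Tr}[(K-1)\delta K^2]-\frac t2\sum_j\delta K_{jj}^2\ \ge\ \frac t2\operatorname{Tr}\delta K^2.\tag{8}$$
At $\mu=(\eta,\eta)$, the limit of $\tau^{-3}(\mathcal E+\mathcal P)$ is
$$\begin{aligned}\mathcal F={}&-x^2-\eta^2x+g(k_+)+g(k_-)-4g(q)-\eta^2k_+\\&+4\eta^2s-2(k_+-2-x)s^2-2(k_--2+x)D.\end{aligned}$$
The conditions for a minimum in $\hat Q$, and a maximum in $s$ and $D\ge0$, are
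$$\alpha_\pm(\alpha_\pm+2t)=B_\pm,\qquad s(k_+-2-x)=\eta^2,\qquad k_-\ge2-x,\qquad D(k_--2+x)=0.\tag{9}$$

*The symmetric solution.* Take $D=\alpha_-=0$. Then (9) gives the values of $s$ and $x$ in (2). The inequality becomes $4ts\ge\eta^2$, which is equivalent to $t\ge t_c$. As $t$ grows from $t_c$, the value of $x$ increases from $x_c$ to $+\infty$.

*The broken solution.* Take $k_-=2-x$. Since $k_++k_-=4q$, we get $s=\eta^2/(4t)$ and $\alpha_+=1+x+3t$. The equation for $\alpha_+$ then gives the value of $x$ in (3). As $t$ grows from $t_c$, the eigenvalue $\alpha_+$ decreases. Hence $\alpha_-=2q-\alpha_+$ and $D$ increase from zero, and $x$ decreases from $x_c$ to $-\infty$.

Substitution gives $\mathcal F=J(x)$ on both branches. Both have $t\ge t_c>0$ and $s>0$.

### E. The shape of the rate function

*Proof of Corollary 2, given Theorem 1.* We have $x_c<1$. As $\eta\to0$, we have $t_c\sim\eta^2/4$ and $\kappa-1\sim\eta^2/2$. This proves (a).

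On the symmetric branch, $J'=\partial_x\mathcal F=-2x-\eta^2+2s^2$. Differentiating along (2), and using $\eta^2=4ts$ at $t=t_c$, gives
$$J''(x_c+)=\frac{4t\,(2s^2-3-4t)}{3s^2+6t+8t^2}.$$
At this point $(s+t)^2=1+3t+3t^2$, so $s\ge1+t/2$. It follows that $\eta^2\ge4t+2t^2$ and $2s^2-3-4t\le2t^2-2t-1$. If $\eta\le3$, the first inequality gives $t<1.35$, and the second then gives $J''(x_c+)<0$. This proves (b).

For $|x|<1$ and small $\eta$ we are on the broken branch, where (3) gives $t\sim\eta^2/[2(1+x)]$. The square bracket in (3) equals
$$\eta^2+4t^2-\sqrt{\eta^4+8\eta^2t^2+4t^4}=O(\eta^6).$$
Thus $J\sim2t^3$, which proves (c). $\square$

## III. The two-group solution is exact

### A. Continuation to positive $\tau$

Derivatives of a Gaussian expectation with respect to its covariance are again Gaussian expectations. Our functions are therefore smooth up to the boundary of the cone $Q\succeq0$. We extend them smoothly across it, preserving their symmetries. By Taylor's theorem the rescaled functions are also smooth in $\tau\ge0$, and (6) and (7) may be differentiated.

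We work in a small fixed neighbourhood of the solutions of (9), uniformly in $x\in\mathcal X$. We allow $|\mu|\le C_0$, where $C_0$ is a large constant fixed in Section III C.

First minimize $\mathcal P$ over $\hat Q\succeq0$ in this neighbourhood. By (8) the function is strictly convex there, and its minimizer is away from the edge of the neighbourhood. By (5) the minimizer satisfies $Q=\Gamma$. It is thus the unique critical point, and it is smooth in the parameters by the implicit function theorem. Moreover
$$\beta^2\mathbb E^*(1-m_j^2)^2=1-2\tau(q_j-1)+O(\tau^2)<1,$$
so Proposition 5 applies.

Next minimize $\mathcal E+\mathcal P$ over $\mu$. By (7) the function is strictly convex, and its minimizer $(\eta,\eta)+O(\tau)$ is smooth. Exchanging the real replicas shows that $\mu_1=\mu_2$ and $q_1=q_2$ there. Call the minimum $\tau^3\mathcal G_\tau(x,s,D)$. It is even in $d$, hence smooth in $D\ge0$ [22], and $\mathcal G_0=\min_{k_\pm}\mathcal F$.

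Finally maximize over $s$ and $D\ge0$. At a solution of (9), the Hessian of $\mathcal G_0$ in $(s,D)$ is
$$\operatorname{diag}(-4\eta^2/s,\,0)-\operatorname{diag}(4s,2)\,\mathcal H^{-1}\operatorname{diag}(4s,2)\prec0,$$
where $\mathcal H\succ0$ is the Hessian of $\mathcal F$ in $k_\pm$. So $\psi_\tau(x,D)=\max_s\mathcal G_\tau$ is smooth, and strictly concave in $D$.

Near $x_c$ we have $\partial_D\psi_0(x,0)=2(2-x-q(x))$, where $q(x)$ is the increasing function given by (2), continued slightly past $t_c$. This has a simple zero at $x_c$. Away from $x_c$, either $D>0$ or the inequality in (9) is strict, and both properties persist for small $\tau$.

There is therefore a single point $x_c^\tau=x_c+O(\tau)$ such that the maximizing $D$ is positive exactly when $x<x_c^\tau$. The function $J_\tau=\max_{D\ge0}\psi_\tau$ is $C^1$, is smooth on each side of $x_c^\tau$, and satisfies
$$J_\tau''(x_c^\tau-)-J_\tau''(x_c^\tau+)=\frac{(\partial_x\partial_D\psi_\tau)^2}{|\partial_D^2\psi_\tau|}>0.$$
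Also $J_\tau=J+O(\tau)$, and the same holds for the one-sided second derivatives at the transition.

It remains to prove that $I(\tau x)=\tau^3J_\tau(x)$. Write $(\pi^*,\nu^*,Q^*)$ for the optimizers just constructed, and $\mathcal P^*=\mathcal P(\nu^*,Q^*)$.

### B. No further group is needed

Add a group at $r'$ with a field $z'$ jointly Gaussian with $(z_1,z_2)$, and let $Q'$ be the enlarged covariance. The derivative of $\mathcal P$ with respect to the new weight, at weight zero, is
$$V(r',z')=\mathbb E^*\log2\cosh(b_{r'}+\beta z')+\frac{\beta^2}4(1-Q'_{33})^2+\frac{\beta^2}2\sum_{j=1,2}(Q'_{3j})^2-\frac{\beta^2}2|r'|^2.$$
By symmetry, $V(r^1,z_1)=V(r^2,z_2)=:V^*$.

**Lemma 6.** *For small $\tau$, every $r'\in[-1,1]^2$ admits a field $z'$ with $V(r',z')\le V^*$.*

*Proof.* Subtract $\log2+\beta^2/4+h^2/2$ from $V$, so that $V^*=O(\tau^3)$. We treat three ranges of $r'$.

*Large $r'$.* For $|r'|\ge\delta_0$, take $z'=0$. As $\tau\to0$, the value of $V$ tends to $\mathbb E\log\cosh(r'\cdot\omega)-|r'|^2/2$ with $\omega$ uniform. This is uniformly negative.

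For $C_1\tau\le|r'|\le\delta_0$, take $z'$ independent of $(z_1,z_2)$, with variance $|r'|$. The expansion leading to (6) gives
$$V\le-|r'|^3/6+C(\tau|r'|^2+|r'|^4).$$
This is below $V^*$ if $\delta_0$ is small and $C_1$ is large.

*Intermediate $r'$.* Write $r'=\tau(s'+d',s'-d')$, with $|r'|\le C_1\tau$. Let $\tau p$ be the variance of $z'$, and let $\tau v_\pm$ be its covariances with $(z_1\pm z_2)/\sqrt2$. In this step $s,d,q,t,\alpha_\pm$ refer to the solution of (9), with $d\ge0$. Put $t'=p-1$ and
$$\Phi=\eta^2+2s'^2+2d'^2,\qquad\phi_+=\frac{\eta^2+2ss'}{\sqrt{\eta^2+2s^2}},\qquad\phi_-=\sqrt2\,d'.$$
Then $\Phi\ge\phi_+^2+\phi_-^2$, with equality when $s'=s$. By (6), $\tau^{-3}V$ tends to
$$\hat V=\ell(s',d')+\frac{p^3}3-\frac{p^2}2-\frac{p\Phi}2+\sum_\pm\Big[\frac{\alpha_\pm+t+t'}2\,v_\pm^2-\sqrt{B_\pm}\,\phi_\pm v_\pm\Big].$$
The minimum over $v_\pm$ is attained at
$$v_\pm=\sqrt{\alpha_\pm}\,c_\pm,\qquad c_\pm(p)=\frac{\sqrt{\alpha_\pm+2t}\;\phi_\pm}{\alpha_\pm+t+t'}.$$
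This is an admissible covariance whenever $p\ge|c(p)|^2$. Its value is $\ell(s',d')+w(p)$, where
$$w(p)=\frac{p^3}3-\frac{p^2}2-\frac{p\Phi}2-\frac12\sum_\pm\frac{B_\pm\phi_\pm^2}{\alpha_\pm+t+t'}.$$
Since $(\alpha+t+t')^2\ge(\alpha+2t)(\alpha+2t')$,
$$w'(p)=pt'-\frac\Phi2+\frac12\sum_\pm\alpha_\pm c_\pm^2\ \le\ t'\big(p-|c(p)|^2\big).\tag{10}$$
Start at $p=q$, and increase $p$ if necessary until it becomes admissible. By (10), $w$ decreases along the way. We therefore reach a value at most
$$W(s',d')=\ell(s',d')+w(q),$$
and $W(s,\pm d)$ is the limit of $\tau^{-3}V^*$.

The dependence of $W$ on $d'$ is through the term $(2-x-k_-)d'^2$. By (9), this is nonpositive and vanishes at $d'=\pm d$. In $s'$, the function $W$ is quadratic. By (9) it is stationary at $s$, and its leading coefficient is
$$\eta^2\Big(\frac2{\alpha_++2t}-\frac1s\Big)<0,$$
because $4s^2<B_+<(\alpha_++2t)^2$. Hence $W(s',d')\le W(s,d)$, strictly if $s'\ne s$.

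If $s'=s$ and $d'^2\ne D$, then (10) is an equality at $p=q$, and
$$q-|c(q)|^2=\frac{2(D-d'^2)}{\alpha_-+2t}\ne0.$$
If this quantity is negative, the preceding increase of $p$ lowers $w$ strictly. If it is positive, a small decrease of $p$ is admissible and lowers $w$ strictly.

The limiting inequality is thus strict except at $(s,\pm d)$. By compactness, the lemma holds for small $\tau$ outside any fixed neighbourhood of these two points.

*Near the two groups.* At $(s,\pm d)$,
$$w''(q)=q+t-\sum_\pm\frac{\alpha_\pm^2}{2(\alpha_\pm+2t)}\ge t,$$
so $\hat V$ is locally strictly convex in $(v_+,v_-,p)$. Minimize the exact $V$ locally over admissible covariances. Let $\Gamma'$ be the enlarged matrix of second moments of the magnetizations. Then
$$dV=\frac{\beta^2}2(Q'-\Gamma')_{33}\,dQ'_{33}+\beta^2\sum_{j=1,2}(Q'-\Gamma')_{3j}\,dQ'_{3j}.$$
The direction $\Gamma'-Q'$ is admissible, because the two matrices have the same upper block. As before, the minimizer is therefore the unique critical point.

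The minimum is smooth and even in $d'$. We write it as $\tau^3U_\tau(s',D')$, with $D'=d'^2$. It equals $V^*$ at the two groups, since $z'=z_j$ is a critical point there.

The function $U_0$ is the local minimum of $\ell+w$ over $p$. Its Hessian in $(s',D')$ is that of $W$ minus $\gamma\gamma^T/w''(q)$, where $\gamma$ is the gradient of $w'(q)$. The $D'$-component of $\gamma$ is $-2t/(\alpha_-+2t)\ne0$, so this Hessian is negative definite. Hence $U_\tau$ is concave in a neighbourhood that does not depend on $\tau$.

The explicit derivative with respect to $r^j$ is $\beta^2(\mathbb E^*m_j\omega-r^j)$, both for $\mathcal P$ and for $V$. The variables that were minimized out are all at critical points. So, at the position of the groups, $\nabla\mathcal G_\tau=2\nabla U_\tau$ whenever $D>0$. This identity does not require the position to be optimal, and it extends to $D=0$ by continuity.

The optimal position thus satisfies the first-order conditions for maximizing $U_\tau$ over $D'\ge0$. Concavity completes the proof. $\square$

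### C. Proof of Theorem 1

*Lower bound on $P_N$.* Keep in (4) only a sequence of empirical laws tending to $\pi^*$. Fix a net $\mathcal N$ and give its points the fields of Lemma 6, conditionally independent given $(z_1,z_2)$.

For $\nu$ on $\mathcal N$, put $\nu_\theta=(1-\theta)\nu^*+\theta\nu$. Lemmas 4 and 6 give
$$L_N(\nu_\theta)\le\mathcal P^*+O(\theta^2)+o(1),$$
uniformly in $\nu$. Concavity gives
$$\theta L_N(\nu)\le L_N(\nu_\theta)-(1-\theta)L_N(\nu^*),$$
and $L_N(\nu^*)\to\mathcal P^*$ by Proposition 5. Letting $N\to\infty$ and then $\theta\to0$, we obtain $\limsup_N\max_\nu L_N(\nu)\le\mathcal P^*$. Lemma 3, with $\delta\to0$, now gives
$$\limsup_N-\frac1N\log P_N(u_N)\le\mathcal E(\pi^*)+\mathcal P^*=\tau^3J_\tau(x).$$

*Upper bound on $P_N$.* The sum (4) has polynomially many terms. Take the largest, and pass to a subsequence along which its law converges.

If the limit has $|M|\le C_0\tau$, apply Lemma 3 and Proposition 5 to $\nu^*$. Since $\mathcal G_\tau$ is a minimum over $\mu$, the exponential rate is at least $\tau^3J_\tau(x)$.

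Otherwise, bound $\tilde Z$ below by the zero-field partition function $Z_0$. By [9, Theorem 4], $-N^{-1}\log\mathbb EZ_0^{-2}\to2f(\beta)$, where $f(\beta)=\lim N^{-1}\mathbb E\log Z_0$. The function $f$ is convex and equals $\log2+\beta^2/4$ for $\beta\le1$ [21]. Hence
$$f(\beta)\ge\log2+\beta^2/4-(\beta-1)^2/4.$$
By Pinsker's inequality, the rate is at least $|M|^2/4-2h|M|-C\tau^2$. For $C_0$ large this exceeds $\tau^2$, and hence exceeds $\tau^3J_\tau(x)$.

Thus $I(\tau x)=\tau^3J_\tau(x)$, and Section III A gives the theorem with $q_c=\tau x_c^\tau$. $\square$

## IV. The negative moment of two groups

We prove Proposition 5. By Lemma 4, only a lower bound on $L_N$ is needed. The terms $|r^j|^2$ are the same on both sides and are omitted. Write $F_j=F_{r^j}$ and $b_j=b_{r^j}$.

We construct a Thouless–Anderson–Palmer (TAP) state for the tilted disorder. The construction uses Bolthausen's conditioning [14] and the martingale iterations of Montanari and Sellke [15]. The tilt is handled by coupling each step to its intended law.

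### A. The TAP bound

Let $\Phi_\zeta$ solve the Parisi equation
$$\partial_\theta\Phi=-\tfrac{\beta^2}2\big(\partial_y^2\Phi+\zeta(\theta)(\partial_y\Phi)^2\big),\qquad\Phi(1,y)=\log2\cosh y.$$
For $m\in(-1,1)^N$ and $q=|m|^2/N$, set
$${\rm TAP}(m)=\inf_\zeta\Big\{\frac1N\sum_i\inf_y[\Phi_\zeta(q,y)-m_iy]-\frac{\beta^2}2\int_q^1\theta\zeta(\theta)\,d\theta\Big\},$$
where $\zeta$ ranges over distribution functions on $[0,1]$.

We use the following result of Chen, Panchenko and Subag [16, Theorem 1, Eq. (2.16) and Remark 8]. For all $c,\delta>0$ and large $N$, with probability at least $1-e^{-cN}$, simultaneously for all $m$,
$$F_j\ge H(m)+\sum_ib_j(\omega_i)m_i+N\,{\rm TAP}(m)-\delta N.\tag{11}$$
Their bound uses many replicas whose displacements from $m$ are nearly orthogonal. The barycentre of these replicas is within an arbitrarily small multiple of $\sqrt N$ of $m$, so a bounded site-dependent field contributes as written.

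Let $S(a)$ be the entropy of a spin with mean $a$.

**Lemma 7.** *If $\beta^2\le5/4$ and $\beta^2N^{-1}\sum_i(1-m_i^2)^2\le1$, then*
$${\rm TAP}(m)\ge\frac1N\sum_iS(m_i)+\frac{\beta^2}4(1-q)^2.$$

*Proof.* Let $da_\theta=\beta(1-a_\theta^2)\,dW_\theta$ on $[q,1]$, where $W$ is a Brownian motion and $a_q$ is a uniformly chosen coordinate of $m$. Put $\gamma(\theta)=\mathbb Ea_\theta^2$. Itô's formula gives $\gamma'=\beta^2\mathbb E(1-a^2)^2$ and
$$\gamma''=\beta^4\,\mathbb E[(1-a^2)^2(6a^2-2)]\le\beta^4[6\gamma-2(1-\gamma)^2].$$
While $\gamma\le1/5$ this is negative, so $\gamma'\le\gamma'(q)\le1$. Once $\gamma\ge1/5$, we have $\gamma'\le\beta^2(1-\gamma)\le1$. Thus $\gamma(\theta)\le\theta$.

The control representation [17] states that
$$\Phi_\zeta(q,y)=\sup_v\mathbb E\Big[\log2\cosh\Big(y+\beta^2\!\int_q^1\!\zeta v\,d\theta+\beta(W_1-W_q)\Big)-\frac{\beta^2}2\int_q^1\!\zeta v^2\,d\theta\Big],$$
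over adapted $v$ with $|v|\le1$. Take $v=a$ and use $\log2\cosh y\ge S(a_1)+a_1y$, in the spirit of [18]. Since $S''(a)=-1/(1-a^2)$, the braces in the definition of ${\rm TAP}(m)$ are at least
$$\frac1N\sum_iS(m_i)+\frac{\beta^2}2\int_q^1\big[1-\theta+(1-\zeta)(\theta-\gamma)\big]\,d\theta.$$
The last term in the integrand is nonnegative. $\square$

### B. A martingale at one site

We define matrices $0=Q_0\preceq Q_1\preceq\cdots\preceq Q$ recursively. Given $Q_0,\dots,Q_n$, write $\Delta_l=Q_l-Q_{l-1}=C_l^TC_l$, with $C_l$ of full row rank. Before tilting, decompose $z$ as $\sum_{l\le n}C_l^T\xi_l$ plus a remainder of covariance $Q-Q_n$. The $\xi_l$ are standard Gaussian vectors, and all terms are independent. Put
$$m^{(n)}=\mathbb E^*[m\mid\omega,\xi_1,\dots,\xi_n],\qquad Q_{n+1}=\mathbb E^*\,m^{(n)}m^{(n)T}.$$
The martingale property gives $Q_n\preceq Q_{n+1}\preceq\Gamma=Q$.

The conditional law of the remainder is a log-concave tilt of its Gaussian law. By the Brascamp–Lieb inequality,
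$$(Q-Q_{n+1})_{jj}\le\beta^2\,\mathbb E^*(1-m_j^2)^2\;(Q-Q_n)_{jj}.$$
Hence $Q_n\to Q$, and $m^{(n)}\to m$ in $L^2$.

With $m^{(-1)}=0$, we can write $m^{(n-1)}-m^{(n-2)}=C_n^Te_n$. The vectors $e_n$ are bounded functions of $\omega,\xi_1,\dots,\xi_{n-1}$, and $\mathbb E^*e_ne_l^T=\delta_{nl}\,{\rm Id}$.

Let $Y_n=-\log\mathbb E[e^{-Y}\mid\omega,\xi_1,\dots,\xi_n]$, with the untilted expectation. Under $\mathbb E^*$, the conditional density of $\xi_n$ with respect to the standard Gaussian is $e^{Y_{n-1}-Y_n}$. Moreover $\nabla_{\xi_n}Y_n=\beta C_nm^{(n)}$.

### C. Coupling to the tilted disorder

Let $\mathbb P'$ be $\mathbb P$ tilted by $e^{-F_1-F_2}$. Then
$$NL_N={\rm KL}(\mathbb P'|\mathbb P)+\mathbb E'(F_1+F_2).\tag{12}$$
The logarithmic Sobolev inequality gives ${\rm KL}(\mathbb P'|\mathbb P)\le CN$. The entropy inequality then gives $\mathbb E'\|G\|_{\rm op}^2\le CN$. It also shows that (11) fails with $\mathbb P'$-probability $O(1/c)$.

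We shall use the tangent inequality for Gaussian relative entropy [20]. Suppose that $\xi$ has density $e^{-U}$ with respect to a standard Gaussian, where $U$ is smooth with bounded first and second derivatives. Let $\Xi$ have finite relative entropy. Then the optimal quadratic coupling satisfies
$${\rm KL}(\Xi)+\mathbb E\,\nabla U(\xi)\cdot\Xi\ \ge\ {\rm KL}(\xi)+\mathbb E\,\nabla U(\xi)\cdot\xi.\tag{13}$$

Fix a number of steps $L$. We construct an independent copy of the process of Section IV B at each site $i$, conditioned on $\omega=\omega_i$. Bold symbols denote the matrices whose rows are these copies, and $\mathscr F_n$ is the information available after step $n$.

At step $n$, apply Gram–Schmidt to the columns of $\mathbf e_n/\sqrt N$, continuing from the earlier steps and completing arbitrarily in case of degeneracy. This gives a matrix $O_n$ with orthonormal columns. Let $\Pi_n$ project onto the columns of $O_1,\dots,O_n$, and put
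$$\hat{\mathbf m}_n=\sqrt N\sum_{l\le n}O_lC_l,\qquad G_n^\parallel=O_n^TGO_n,\qquad G_n^\perp=(1-\Pi_n)GO_n.$$
Reveal $G_n^\parallel$ and $G_n^\perp$. With a fresh matrix $\tilde G_n$ of independent standard Gaussians, set
$$\Xi_n=G_n^\perp+\Pi_n\tilde G_n-\beta\,\hat{\mathbf m}_nC_n^T.$$
Conditionally on $\mathscr F_{n-1}$, couple the $\mathbb P'$-law of $\Xi_n$ optimally to the prescribed product law of $\boldsymbol\xi_n$. Draw $\boldsymbol\xi_n$ from this coupling.

The site processes then have exactly the prescribed independent laws, and $\mathbf m^{(n)}$ is a martingale for $\mathscr F_n$. By the law of large numbers,
$$\mathbb E'|\hat{\mathbf m}_L-\mathbf m^{(L-1)}|^2=o(N).\tag{14}$$

Now run the same procedure, with the same kernels, on $G\sim\mathbb P$. Given $\mathscr F_{n-1}$, the matrices $G_n^\parallel$ and $G_n^\perp$ are then independent. The first is a smaller matrix of the same type as $G$, and the second is standard Gaussian on its range. The chain rule therefore gives
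$${\rm KL}(\mathbb P'|\mathbb P)\ge\sum_{n\le L}\big[{\rm KL}(G_n^\parallel)+{\rm KL}(G_n^\perp)\big].$$
Here and below, entropies are conditional on $\mathscr F_{n-1}$, relative to the Gaussian reference law, and averaged under $\mathbb P'$.

The total energy of the two columns of $\hat{\mathbf m}_L$ is
$$\mathcal U=\sum_{n\le L}\Big[\frac{\beta\sqrt N}2\operatorname{Tr}(C_nC_n^TG_n^\parallel)+\beta\langle\hat{\mathbf m}_LC_n^T,G_n^\perp\rangle\Big],$$
where $\langle\cdot,\cdot\rangle$ is the Frobenius product. The Gibbs variational principle gives
$${\rm KL}(G_n^\parallel)+\frac{\beta\sqrt N}2\mathbb E'\operatorname{Tr}(C_nC_n^TG_n^\parallel)\ge-\frac{\beta^2N}4\operatorname{Tr}\Delta_n^2.$$
Since $\Pi_n\hat{\mathbf m}_L=\hat{\mathbf m}_n$ and $\hat{\mathbf m}_n^T\hat{\mathbf m}_n=NQ_n$, we also have
$${\rm KL}(G_n^\perp)={\rm KL}(\Xi_n)-\frac{\beta^2N}2\operatorname{Tr}Q_n\Delta_n,$$
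$$\beta\,\mathbb E'\langle\hat{\mathbf m}_LC_n^T,G_n^\perp\rangle=\beta\,\mathbb E'\langle\hat{\mathbf m}_LC_n^T,\Xi_n\rangle+\beta^2N\operatorname{Tr}Q_n\Delta_n.$$
The identity $2\operatorname{Tr}Q_n\Delta_n-\operatorname{Tr}\Delta_n^2=\operatorname{Tr}Q_n^2-\operatorname{Tr}Q_{n-1}^2$ makes the trace terms telescope:
$${\rm KL}(\mathbb P'|\mathbb P)+\mathbb E'\mathcal U\ge\frac{\beta^2N}4\operatorname{Tr}Q_L^2+\sum_{n\le L}\Big[{\rm KL}(\Xi_n)+\beta\,\mathbb E'\langle\hat{\mathbf m}_LC_n^T,\Xi_n\rangle\Big].\tag{15}$$

The entropy bounds give $\mathbb E'|\Xi_n|^2\le CN$, with $C$ independent of $n$. By (14) and the martingale property, we may replace $\hat{\mathbf m}_L$ by $\mathbf m^{(n)}$ in the $n$th term. The total error is $o(N)+O(N\|C_L\|)$, where the second part comes from $n=L$. By (13), the $n$th term is then at least
$$N\,\mathbb E^*\big[Y_{n-1}-Y_n+\beta\,m\cdot C_n^T\xi_n\big]-o(N).$$
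Letting $N\to\infty$ and then $L\to\infty$ in (15), we obtain
$$\liminf\frac1N\big[{\rm KL}(\mathbb P'|\mathbb P)+\mathbb E'\mathcal U\big]\ge\frac{\beta^2}4\operatorname{Tr}Q^2+\mathbb E^*[Y_0-Y+\beta\,m\cdot z].\tag{16}$$

Finally, apply (11) to the two columns of $\mathbf m^{(L-1)}$. For large $L$ they satisfy the hypothesis of Lemma 7 with probability tending to one, because the hypothesis of Proposition 5 is strict. By (14), their total energy differs from $\mathcal U$ by $o(N)$ in $L^1$.

On the exceptional events, all terms are bounded by $C(N+\sqrt N\|G\|_{\rm op})$. By Cauchy–Schwarz, their contribution is negligible once $c\to\infty$. Using $S(m_j)=\log2\cosh y_j-m_jy_j$, and taking the same limits, we get
$$\liminf\frac1N\mathbb E'(F_1+F_2-\mathcal U)\ge\mathbb E^*[Y-\beta\,m\cdot z]+\frac{\beta^2}4\sum_j(1-Q_{jj})^2.\tag{17}$$
The right sides of (16) and (17) add up to $\mathcal P(\nu,Q)$. Together with (12), this proves Proposition 5. $\square$

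## V. Conclusions

We have determined the sample-averaged overlap tail of the SK model near its critical point, for $h=\eta\tau$ and overlaps of order $\tau$. The ensemble obtained by conditioning pooled data has a second-order transition of its own, and its rate function is smooth at the predicted $p_d^*$. The identification $q_c=p_d^*$ therefore fails at leading order, already in mean-field theory. The merging criterion of [1] is consistent with our result, since $(q_{\rm EA}-q_c)/\tau\to0$ when $\tau\to0$ and then $\eta\to0$.

Two further features bear on simulations. The $h^6$ law gives a quantitative account of the broad tail at small fields. For $\eta\le3$ the rate function is not convex, so it cannot be recovered by a Legendre transform from a linear coupling between the replicas.

We have proved nothing about the long-range chain simulated in [1], or about the low-temperature part of the dAT line. Whether the non-convexity persists in those settings is left open.
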